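# Computing Optimal Opacity against a Passive Bayesian Observer

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study games with opacity condition in which the defender randomises, and the observer knows the defender's strategy and applies Bayes' rule. The *leak* of a strategy is the supremum, over an infinite horizon, of the probability that the observer assigns to the secret. The leak of a given memoryless strategy cannot even be approximated. We show that the optimal leak nevertheless can be, in *passive* games, where the observer only watches and the defender controls every move. It is computable to any precision, together with a near-optimal finite-memory strategy. The proof approximates the observer's beliefs, uniformly over all histories, by finitely many distributions, and it preserves almost-sure parity tasks. We deduce that it is EXPTIME-complete to decide whether the defender of a passive game can fulfil such a task with a leak below 1. On the negative side, comparing the optimal leak with an exact threshold is undecidable. If the observer chooses actions, the optimal leak cannot be approximated, even in blindfold games.

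## 1 Introduction

Maubert, Pinchinat and Bozzelli [15] studied *games with opacity condition*. These are played by a defender with perfect information, Gerald, and an attacker with imperfect information, Robert. Gerald wins if Robert is never certain that the current position is secret. Two subclasses receive special attention there. In *blindfold* games Robert acts but sees nothing. In *passive* games he sees but does not act, and these are the games that encode opacity of discrete-event systems.

As a security guarantee, this winning condition has two weaknesses. Robert's information sets ignore Gerald's strategy, although a defence mechanism should be assumed public. Moreover, only certainty is ruled out, so Robert's confidence may tend to 1. We therefore let Gerald randomise, let Robert know the strategy, and measure the supremum of the posterior probabilities of the secret. We call this number the *leak* of the strategy, and its infimum over strategies the *value* of the game.

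Requirements of this kind were introduced by Saboori and Hadjicostis [19], who showed that verifying them is undecidable. The decision procedures we know of address disclosure with certainty instead [3, 4], while bounds on posteriors have been enforced by conservative abstractions [21]. The difficulty is that Robert's beliefs range over an infinite set, and that conditioning on an unlikely observation can amplify any rounding error.

We show that in passive games, where Gerald controls every move after an initial random draw, synthesis is easier than verification.

- Every strategy can be replaced by a finite-memory one that has almost the same leak and carries a finite certificate of this fact. Almost-sure parity tasks are preserved (Theorem 3).
- In the absence of a task, the value and a near-optimal strategy are computable to any precision (Theorem 1).
- With or without a parity task, deciding whether the value is below 1 is EXPTIME-complete (Theorem 7).

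The main idea is to round beliefs backwards in time, a direction in which errors are never amplified. Errors could still add up along cycles. We prevent this by showing that a long stretch of play forgets everything hidden, except one variable with finitely many values, whose law we then hold fixed.

Neither the approximation nor the restriction on Robert can simply be dropped. Exact thresholds are undecidable in passive games (Theorem 9), and the value of blindfold games cannot be approximated (Theorem 10).

Section 2 gives the definitions. Section 3 treats the approximation of the value, and Section 4 the comparison of the value with 1. Section 5 contains the undecidability results. Sections 6 to 8 discuss related work, complexity and open questions.

## 2 Games with Bayesian opacity condition

A game with opacity condition [15] is a finite structure $A=(V,\Delta,\mathrm{obs},\mathrm{act},v_0,S)$, with initial position $v_0$ and secret positions $S\subseteq V$. In position $v$, Robert picks an action $a\in\mathrm{act}(\mathrm{obs}(v))$, Gerald picks $v'$ in the nonempty set $\Delta(v,a)$, and Robert sees $\mathrm{obs}(v')$.

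A *strategy* of Gerald maps each play prefix and action to a probability distribution on the possible successors. Fix a strategy, and a finite sequence of actions and observations that has positive probability when these actions are played. The corresponding *belief* is the conditional law of the current position.

**Definition 1.** The *leak* of a strategy is the supremum of $\pi(S)$ over its beliefs $\pi$. The *value* $\mathrm{val}(A)$ is the infimum of the leaks of Gerald's strategies.

A game is *blindfold* if it has a single observation, and *passive* if it has a single action. A passive game is thus a graph $(V,E)$ without dead ends, equipped with observations and secrets. For passive games we allow two additional features.

- The initial position is drawn from a given rational distribution $p_0$, supported in one observation. This models a secret that Gerald does not choose.
- A *task* is a map $\Omega:V\to\mathbb N$. A play fulfils it if the least priority seen infinitely often is even. A strategy is *admissible* if it fulfils the task almost surely. The value is then the infimum over admissible strategies, and is 1 if there are none. A game *without task* has $\Omega=0$.

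In a passive game, a strategy amounts to the law $\mu$ of a random path $X_0X_1\ldots$ with $X_0\sim p_0$. We write $H_t=\mathrm{obs}(X_0\ldots X_t)$, and call *history* a value of $H_t$ of positive probability.

**Example 1.** Take one observation, the edges $v_0\to r$, $v_0\to d$, $r\to r$, $r\to d$, $d\to s$, $s\to s$, and $S=\{r,s\}$. Every play is opaque in the sense of [15]. If Gerald tosses fair coins, Robert is never certain of the secret even when he knows the strategy. However, $\sum_t\Pr(X_t=d)\le1$ under every strategy, so the value is 1.

We write $\mathcal L(\cdot\mid\cdot)$ for conditional laws and $d$ for the total variation distance. Conditioning on an event $C$ moves a law by at most $1-\Pr(C)$. Applying the same stochastic map to two laws does not increase their distance. Finally, if the weights of two mixtures satisfy $a'_i\ge a_i$ for all $i\in J$, then

$$d\Big(\sum_i a_i\alpha_i,\ \sum_i a'_i\alpha'_i\Big)\le\sum_{i\notin J}a_i+\sum_{i\in J}a_i\,d(\alpha_i,\alpha'_i).\tag{1}$$

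## 3 The leak-approximation problem

**Definition 2.** Given a game $A$ and a rational $\varepsilon>0$, the *leak-approximation problem* asks for a rational within $\varepsilon$ of $\mathrm{val}(A)$.

This section is devoted to the following result.

**Theorem 1.** *The leak-approximation problem is solvable for passive games without task. For these games one can also compute a finite-memory strategy, with algebraic probabilities, whose leak is at most $\mathrm{val}(A)+\varepsilon$.*

All games in Sections 3 and 4 are passive.

### 3.1 Certified strategies

**Definition 3.** A *certified strategy* consists of:

- a finite set $M$ of states and a map $\mathrm{pos}:M\to V$;
- a stochastic matrix $T$ on $M$ such that $T(m,m')>0$ implies $(\mathrm{pos}(m),\mathrm{pos}(m'))\in E$;
- a partition of $M$ into *cells*, the states of each cell having the same observation, and an initial cell $c_0$ with $\mathrm{pos}(c_0)=\operatorname{supp}p_0$;
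- weights $y(m)>0$, summing to 1 on each cell, and numbers $P(c,c')$ such that, for all cells $c,c'$ and all $m'\in c'$,

$$\sum_{m\in c}y(m)\,T(m,m')=P(c,c')\,y(m').\tag{2}$$

Let $\pi_c$ be the image under $\mathrm{pos}$ of the weights of $c$. On $\operatorname{supp}p_0$, put $r=p_0/\pi_{c_0}$ and $\kappa=\max r/\min r$. Gerald plays by running the chain $T$, started in $m\in c_0$ with probability $y(m)\,r(\mathrm{pos}(m))$. The initial position then has law $p_0$. If there is a single initial position, $\kappa=1$.

**Lemma 2.** *If the chain is started with law $y$ on $c_0$, the sequence of cells is a Markov chain with matrix $P$. Given the cells visited so far, the current state then has law $y$ on the current cell.*

*For every belief $\pi$ of the certified strategy, some convex combination $\bar\pi$ of the $\pi_c$ satisfies $\bar\pi/\kappa\le\pi\le\kappa\bar\pi$. In particular, the leak is at most $\kappa\max_c\pi_c(S)$.*

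**Proof.** The first part follows from (2) by induction on time. Cells determine observations, so with that start every belief is a convex combination of the $\pi_c$. The actual start multiplies the probability of each event by a factor between $\min r$ and $\max r$. ∎

We call $\kappa\max_c\pi_c(S)$ the *certified bound*. The two ways of starting the chain have the same null events, so either may be used to check admissibility.

The next theorem is our main tool.

**Theorem 3.** *Let $\mu$ be an admissible strategy in a passive game with a parity task, and let $\varepsilon>0$. There is an admissible certified strategy with $\kappa\le1+\varepsilon$ in which every $\pi_c$ is within $\varepsilon$ of a belief of $\mu$.*

**Proof of Theorem 1.** A strategy has leak at most $\theta$ if, and only if,

$$\Pr(H_t=h,\ X_t\in S)\le\theta\,\Pr(H_t=h)\quad\text{for all }t\text{ and }h.$$

For rational $\theta$, the constraints up to a given time form a finite linear program in the probabilities of finite paths. The set of strategies is compact and each constraint is closed. Hence the value is attained, and $\mathrm{val}(A)>\theta$ exactly when one of these programs is infeasible. So the rationals below the value can be enumerated.

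By Lemma 2 and Theorem 3, $\mathrm{val}(A)<\theta$ exactly when some certified strategy has a certified bound below $\theta$. For fixed $M$, $\mathrm{pos}$ and cells, this is an existential sentence over the reals. It can be decided, and an algebraic solution computed [20]. So the rationals above the value can be enumerated too, each with a witness.

Run both enumerations until they produce two rationals at distance at most $\varepsilon$. ∎

It remains to prove Theorem 3. Fix an admissible strategy $\mu$.

### 3.2 A normal form

A *lift* of the game is a finite directed graph with vertex set $U$, together with:

- a map $\mathrm{pos}:U\to V$ that sends edges to edges, through which vertices inherit observations;
- a *class* $z(u)$ for each vertex, constant along edges;
- a set $F\subseteq U$ such that every path visiting $F$ infinitely often projects to a play that fulfils the task.

**Lemma 4.** *There are a lift and a random path $U_0U_1\ldots$ in it, with class $Z$ and observations $H_t$, such that:*

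*(a) for each $t$, the pair $(H_t,\mathrm{pos}(U_t))$ has the law of $(H_t,X_t)$ under $\mu$;*

*(b) almost surely, the path visits $F$ infinitely often;*

*(c) for each $s$, the expectation of*
$$D_{s,t}=d\big(\mathcal L(U_s\mid H_t,U_t),\ \mathcal L(U_s\mid H_t,Z)\big)$$
*tends to 0 as $t\to\infty$.*

Property (c) says that, given the observations, a much later vertex tells no more about $U_s$ than its class does.

**Proof.** *Recording the task.* Draw a play according to $\mu$, and let $e$ be the least priority seen infinitely often. Put $e_t=e$ if no smaller priority occurs from time $t$ on, and $e_t=\bot$ otherwise. Call $t$ *accepting* if $\Omega(X_t)=e_t$.

Choose $0=t_0<t_1<\cdots$ such that $(t_j,t_{j+1}]$ contains an accepting time with probability at least $1-2^{-j}$. For $t\in(t_j,t_{j+1}]$, let the bit $f_t$ indicate whether $(t_j,t]$ contains an accepting time. Put $f_0=0$ and $Y_t=(X_t,e_t,f_t)$.

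Consider the triples $(v,e,f)$ in which $e$ is $\bot$ or an even priority at most $\Omega(v)$. Join $(v,e,f)$ to $(v',e',f')$ when $(v,v')\in E$ and $e\in\{\bot,e'\}$. Then $Y$ is almost surely a path in this graph. Any path that infinitely often visits a triple with $\Omega(v)=e$ fulfils the task.

*Making the process Markov.* Replace $Y$ by the process with the same initial law that draws $Y_{t+1}$ from the old law $\mathcal L(Y_{t+1}\mid H_t,Y_t)$. By induction, the law of $(H_t,Y_t,Y_{t+1})$ is unchanged for each $t$. This gives (a), and the new process is still a path.

The bit $f_{t+1}$ is a function of $t$, of $f_t$, and of whether $t+1$ is accepting. It therefore keeps its meaning. Since $\Pr(f_{t_{j+1}}=0)\le2^{-j}$, the Borel–Cantelli lemma gives infinitely many accepting times almost surely. In the new process, past and future are independent given $(H_t,Y_t)$.

*Finding the class.* This step adapts the classical fact that a finite inhomogeneous Markov chain has a finite tail $\sigma$-field [5, 9]. Let $N$ be the number of triples and $H$ the infinite sequence of observations. Put
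$$\mathcal G_t=\sigma(H_t,Y_t,Y_{t+1},\ldots),\qquad\mathcal G=\bigcap_t\mathcal G_t.$$
The $\mathcal G_t$ decrease, and $H$ is $\mathcal G$-measurable.

Let $A_1,\ldots,A_k\in\mathcal G$ be a partition. By conditional independence and Lévy's zero–one law,
$$\Pr(A_i\mid H_t,Y_t)=\Pr(A_i\mid Y_0,\ldots,Y_t)\longrightarrow\mathbf 1_{A_i}\quad\text{almost surely.}$$
So the most probable index given $(H_t,Y_t)$ is eventually the true index. Given $H$, this estimate takes at most $N$ values at each time. Hence, almost surely, at most $N$ of the $A_i$ have positive probability given $H$.

Since $L^1$ is separable, $\mathcal G$ is generated up to null sets by one random variable $\xi\in[0,1]$. Applying the preceding paragraph to the dyadic partitions shows that $\mathcal L(\xi\mid H)$ is almost surely carried by at most $N$ points. Let $Z\in\{1,\ldots,N\}$ be the rank of $\xi$ among these points. Then $\mathcal G=\sigma(H,Z)$ up to null sets.

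For $t\ge s$, conditional independence gives $\mathcal L(Y_s\mid\mathcal G_t)=\mathcal L(Y_s\mid H_t,Y_t)$. As $Z$ is $\mathcal G_t$-measurable, this law also equals $\mathcal L(Y_s\mid H_t,Y_t,Z)$. By backward martingale convergence it tends to $\mathcal L(Y_s\mid H,Z)$. By forward martingale convergence, so does $\mathcal L(Y_s\mid H_t,Z)$.

Take as lift $N$ disjoint copies of the graph of triples, one for each class, with $F$ defined by $\Omega(v)=e$. Then $U_t=(Y_t,Z)$ satisfies (a), (b) and (c). ∎

For the rest of the section, probabilities refer to this process. We write $\sigma_h=\mathcal L(U_t\mid H_t=h)$ and $\sigma_t=\sigma_{H_t}$. By (a), each $\sigma_h$ projects to a belief of $\mu$.

### 3.3 Block systems

A *block system* is a finite set of *nodes*, each node $q$ having:

- a distribution $y_q$ on $U$, supported in one observation;
- a finite set of *leaves*, which are nonempty observation words, none a prefix of another, with positive probabilities summing to 1;
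- for each leaf $\ell$, a node $\mathrm{next}(q,\ell)$ and a law on the paths $u_0\ldots u_k$ with $\mathrm{obs}(u_1\ldots u_k)=\ell$, under which $u_k$ has law $y_{\mathrm{next}(q,\ell)}$.

Drawing a leaf and then a path defines a law $B_q$ on finite paths. We require that the first vertex has law $y_q$ under $B_q$. The *inner beliefs* of $q$ are the laws of $u_{|g|}$ given that the leaf extends $g$, where $g$ is a proper prefix of a leaf.

**Lemma 5.** *A block system and a node $q_0$ with $\mathrm{pos}(\operatorname{supp}y_{q_0})=\operatorname{supp}p_0$ define a certified strategy whose distributions $\pi_c$ are projections of inner beliefs. Started with the weights of $c_0$, its chain follows a path of the lift made of successive blocks. Given the earlier leaves, the block drawn at node $q$ has law $B_q$.*

**Proof.** The states are the triples $(q,\rho,j)$, where $\rho=u_0\ldots u_k$, $B_q(\rho)>0$ and $0\le j<k$. Such a state has position $\mathrm{pos}(u_j)$ and lies in the cell $(q,g)$, where $g=\mathrm{obs}(u_1\ldots u_j)$. Its weight is $B_q(\rho)/B_q[g]$, where $B_q[g]$ is the probability that the leaf extends $g$. The initial cell is that of $q_0$ and the empty word.

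If $j+1<k$, the chain increments $j$. Otherwise it moves to $(q',\rho',0)$, where $q'$ is the next node and $\rho'$ is drawn from $B_{q'}$ conditioned on starting in $u_k$.

Start with the weights of $(q,g)$, and let $\gamma$ be the next observation. If $g\gamma$ is not a leaf, each state of $(q,g\gamma)$ receives $B_q[g\gamma]/B_q[g]$ times its weight. If $g\gamma$ is a leaf, its last vertex has law $y_{q'}$, so this leaf gives each state $(q',\rho',0)$ that same multiple of its weight. This proves (2), and the last claim follows by induction on the number of blocks. ∎

We build block systems backwards. Suppose that leaves, their probabilities and next nodes are given, together with laws $\Lambda_{\ell,u}$ on paths with leaf $\ell$ and last vertex $u$. For a family $y=(y_q)$, draw a leaf $\ell$ of $q$, then $u$ from $y_{\mathrm{next}(q,\ell)}$, then a path from $\Lambda_{\ell,u}$. Let $\Phi(y)_q$ be the law of the first vertex.

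Every fixed point of $\Phi$ gives a block system. Since $\Phi$ is affine, it has a fixed point in every nonempty compact convex set that it maps into itself.

### 3.4 Approximating the long run

Fix $0<\eta<1/2$. Our blocks are cut out of the process after some history $h$. We name their leaves, and the prefixes of their leaves, by whole histories extending $h$.

**Lemma 6.** *There is a block system $R$ such that:*

*(i) every inner belief is within $10\eta$ of some $\sigma_g$;*

*(ii) at each node, with probability at least $1/2$, the leaf drawn is one whose path surely visits $F$;*

*(iii) almost surely, $H_t$ is settled for all large $t$. Here a history $h$ is called settled if some node $q$ of $R$ satisfies $\operatorname{supp}y_q\subseteq\operatorname{supp}\sigma_h$ and $d(y_q,\sigma_h)\le7\eta$.*

**Proof.** *Fixing the law of the class.* The martingale $\mathcal L(Z\mid H_t)$ converges almost surely to a random distribution $\omega_\infty$. Around each distribution $\omega$ on classes, take a closed ball of positive radius, smaller than both $\eta$ and the least positive entry of $\omega$. Every point of this ball has a support containing that of $\omega$. Finitely many of these balls cover the simplex.

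Fix one of them, with centre $\omega$, such that the event $\mathcal E$ that $\omega_\infty$ lies in it has positive probability. We build a system that satisfies (i) and (ii), and satisfies (iii) on $\mathcal E$. The disjoint union of these systems is $R$.

*The nodes.* Let $K$ be the set of distributions $q$ on $U$ such that, for every neighbourhood $O'$ of $q$,
$$\Pr(\mathcal E\text{ and }\sigma_t\in O'\text{ infinitely often})>0.$$
The set $K$ is compact. Each $q\in K$ is supported in one observation, and its class marginal lies in the chosen ball. The complement of $K$ is a countable union of open sets for which the probability above is 0. So, almost surely on $\mathcal E$, all limit points of $(\sigma_t)$ lie in $K$.

Choose a finite $Q\subseteq K$ such that the open sets
$$O_q=\{\sigma:\ d(\sigma,q)<\eta,\ \ \sigma(u)>q(u)/2\text{ for all }u\in\operatorname{supp}q\},\qquad q\in Q,$$
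cover $K$, and let $O$ be their union. Almost surely on $\mathcal E$, we have $\sigma_t\in O$ for all large $t$. The nodes are the elements of $Q$. Let $a$ be half the least positive entry of any element of $Q$, and put
$$\beta=\eta a,\qquad\delta=\eta\beta/5.$$

*The start of a block.* Fix $q\in Q$. For some $r$, there is positive probability that the event $A_r=\{\sigma_t\in O\text{ for all }t\ge r\}$ holds and that $d(\sigma_t,q)<\delta$ infinitely often. By Lévy's law, $\Pr(A_r\mid H_t)\to1$ almost surely on $A_r$. Hence there is a history $h$, at some time $s\ge r$, with
$$d(\sigma_h,q)\le\delta\qquad\text{and}\qquad\Pr(\sigma_t\notin O\text{ for some }t\ge s\mid h)\le\delta.$$
For a history $g$ extending $h$, put
$$b(g)=\Pr\big(U_s\notin\operatorname{supp}q,\ \text{ or }\sigma_t\notin O\text{ for some }t\ge s\ \big|\ g\big).$$
Given $h$, the sequence $b(H_t)$ is a martingale, and $b(h)\le2\delta\le\beta$. By Lemma 4(b) and (c), we can choose $L\ge1$ such that
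$$\Pr(\text{no visit to }F\text{ in }(s,s+L]\mid h)\le\delta,\qquad\mathbb E[D_{s,s+L}\mid h]\le\delta.$$

*The leaves.* Let $\tau$ be the first time after $s$ at which $b(H_t)>\beta$, or $s+L$ if that comes first. A value $\ell$ of $H_\tau$ is *kept* if $b(\ell)<a$. It is *complete* if $b(\ell)\le\beta$, so that $\tau=s+L$, and moreover
$$\Pr(\text{no visit to }F\text{ in }(s,s+L]\mid\ell)\le\beta,\qquad\mathbb E[D_{s,s+L}\mid\ell]\le\beta.$$
Complete values are kept. Optional stopping and Markov's inequality give
$$\Pr(H_\tau\text{ is not complete}\mid h)\le4\delta/\beta=4\eta/5.\tag{3}$$

The leaves of $q$ are the kept values, with their probabilities conditioned on being kept. A kept $\ell$ has $\sigma_\ell\in O$, since otherwise $b(\ell)=1$. Choose $q'=\mathrm{next}(q,\ell)$ with $\sigma_\ell\in O_{q'}$. Then $\sigma_\ell(u)>a$ for every $u\in\operatorname{supp}q'$.

Let $C_\ell$ be the event that $U_s\in\operatorname{supp}q$ and, if $\ell$ is complete, that $F$ is visited in $(s,\tau]$. Given $\ell$, this event fails with probability at most $b(\ell)+\beta\le2\beta$ if $\ell$ is complete, and at most $b(\ell)$ otherwise. Both bounds are below $a$. For $u\in\operatorname{supp}q'$ we may therefore define
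$$\Lambda_{\ell,u}=\mathcal L(U_s\ldots U_\tau\mid\ell,\ U_\tau=u,\ C_\ell),$$
and we have
$$d\big(\Lambda_{\ell,u},\ \mathcal L(U_s\ldots U_\tau\mid\ell,\ U_\tau=u)\big)\le(b(\ell)+\beta)/a.\tag{4}$$

*The fixed point.* Consider the families $y$ in which each $y_q$ is supported in $\operatorname{supp}q$ and has class marginal exactly $\omega$. They form a compact convex set. It is nonempty because each $q$ gives positive weight to all classes in $\operatorname{supp}\omega$.

The map $\Phi$ preserves this set, since the paths of the block of $q$ start in $\operatorname{supp}q$ and keep their class. Let $y$ be a fixed point. We claim that
$$d(y_q,q)\le6\eta.\tag{5}$$

Let $\ell$ be a complete leaf, and let $u\in\operatorname{supp}q'$. By (4), the law of the first vertex under $\Lambda_{\ell,u}$ is within $2\eta$ of $\mathcal L(U_s\mid\ell,U_\tau=u)$. Since $\sigma_\ell(u)>a$, the latter is within $\beta/a=\eta$ of $\mathcal L(U_s\mid\ell,Z=z(u))$.

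Average over $u\sim y_{q'}$. The law of the first vertex of the block, given $\ell$, is then within $3\eta$ of
$$\sum_z\omega(z)\,\mathcal L(U_s\mid\ell,Z=z).$$
The class marginal of $\sigma_\ell$ is within $\eta$ of that of $q'$, hence within $2\eta$ of $\omega$. So this sum is within $2\eta$ of $\mathcal L(U_s\mid\ell)$.

Now apply (1), with $J$ the set of complete leaves, and use (3). We obtain $d(y_q,\sigma_h)\le4\eta/5+5\eta$. Since $d(\sigma_h,q)\le\delta\le\eta/5$, this proves (5).

*The three properties.* By (5), every history $g$ with $\sigma_g\in O$ is settled. This gives (iii) on $\mathcal E$. Property (ii) follows from (3) and the definition of $C_\ell$.

For (i), let $g$ extend $h$ and be a proper prefix of a leaf. Then $\mathbb E[b(H_\tau)\mid g]=b(g)\le\beta$, so
$$\Pr(H_\tau\text{ is not kept}\mid g)\le\beta/a=\eta.$$
For a kept $\ell$, we have $d(y_{q'},\sigma_\ell)\le7\eta$. By (4), the law of the path of the block given $\ell$ is therefore within $7\eta+(b(\ell)+\beta)/a$ of $\mathcal L(U_s\ldots U_\tau\mid\ell)$. Apply (1), with $J$ the set of kept values extending $g$. The inner belief at $g$ is within $\eta+7\eta+2\eta=10\eta$ of $\sigma_g$. ∎

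### 3.5 Reaching the long run

**Proof of Theorem 3.** Choose a finite set $\mathcal H$ of histories, containing the initial history $h_0$, such that every history $\ell$ has a representative $h\in\mathcal H$ with
$$\operatorname{supp}\sigma_h=\operatorname{supp}\sigma_\ell\qquad\text{and}\qquad d(\sigma_h,\sigma_\ell)\le\eta.$$
This is possible because there are finitely many supports and the simplex is totally bounded.

We add the elements of $\mathcal H$ to $R$ as new nodes. Let $h\in\mathcal H$ be a history at time $s$. By Lemma 6(iii), there is $L\ge1$ such that, given $h$, the history $H_{s+L}$ is settled with probability at least $1-\eta$. The leaves of $h$ are all the values of $H_{s+L}$ that extend $h$, with their conditional probabilities. A settled leaf leads to a node of $R$ that witnesses this property. Any other leaf leads to its representative. Put
$$\Lambda_{\ell,u}=\mathcal L(U_s\ldots U_{s+L}\mid\ell,\ U_{s+L}=u).$$

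Keep the distributions of $R$ fixed. Then $\Phi$ preserves the set of families $(y_h)_{h\in\mathcal H}$ with $\operatorname{supp}y_h\subseteq\operatorname{supp}\sigma_h$, so it has a fixed point there.

For a settled leaf, the law of the path changes by at most $7\eta$. Thus (1) gives $d(y_h,\sigma_h)\le8\eta$. It follows that for every leaf, settled or not, the law of the path changes by at most $9\eta$. So every new inner belief is within $9\eta$ of some $\sigma_g$.

The projection of $y_{h_0}$ is supported in $\operatorname{supp}p_0$ and lies within $8\eta$ of $p_0$. For small $\eta$ its support is therefore exactly $\operatorname{supp}p_0$, and Lemma 5 yields a certified strategy. For $\eta$ small enough, we have $\kappa\le1+\varepsilon$ and $10\eta\le\varepsilon$.

Each block drawn at a node of $\mathcal H$ leads to $R$ with probability at least $1/2$. So the run almost surely enters $R$, where it stays. By Lemma 6(ii), it then almost surely visits $F$ infinitely often. Hence the strategy is admissible. ∎

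## 4 The uniform-opacity problem

Approximating the value does not tell us whether Robert's confidence can be kept bounded away from certainty. This calls for a second problem.

**Definition 4.** The *uniform-opacity problem* is to decide whether $\mathrm{val}(A)<1$.

**Theorem 7.** *For passive games with a parity task, the uniform-opacity problem is EXPTIME-complete. In positive instances, a strategy with $2^{|V|}$ memory states suffices. Hardness holds without task and with a single initial position.*

### 4.1 A power-set construction for the upper bound

A *safe set* is a set $I\subseteq V$, contained in one observation, with $I\not\subseteq S$. Consider the graph whose vertices are the pairs $(I,u)$ with $I$ safe and $u\in I$. It has an edge $(I,u)\to(J,v)$ whenever $(u,v)\in E$. The priority of $(I,u)$ is $\Omega(u)$.

A set $D$ of edges of this graph is *recurrent* if:

1. whenever $D$ has an edge from $I$ to $J$, it has, for every $v\in J$, an edge of the form $(I,u)\to(J,v)$;
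2. every edge of $D$ lies on a closed walk in $D$ whose least priority is even.

Recurrent sets are closed under union, so there is a greatest one, $D^*$. A safe set is *recurrent* if it occurs in an edge of $D^*$. By the two conditions, all its vertices then occur in $D^*$.

A family $\mathcal W$ of safe sets is *viable* if, for all $I_0\in\mathcal W$ and $u_0\in I_0$, there is a path $(I_0,u_0)\to\cdots\to(I_k,u_k)$, with $k\ge0$, such that:

- every $I_j$ belongs to $\mathcal W$;
- every position of $I_{j+1}$ has a predecessor in $I_j$;
- $I_k$ is recurrent.

Again there is a greatest viable family, $\mathcal W^*$. It contains all recurrent safe sets.

**Proposition 8.** *We have $\mathrm{val}(A)<1$ if, and only if, $\operatorname{supp}p_0\in\mathcal W^*$.*

**Proof.** Suppose that $\mathrm{val}(A)<1$. By Theorem 3, some admissible certified strategy has $\pi_c(S)<1$ for every cell $c$. Keep only the cells reachable from $c_0$. By Lemma 2, all their states are reached with positive probability.

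Each set $I_c=\mathrm{pos}(c)$ is safe. By (2), if some transition leads from $c$ to $c'$, then every state of $c'$ has a predecessor in $c$.

Let $\lambda$ be the stationary distribution of a bottom strongly connected component of $P$. By (2), the numbers $\lambda(c)y(m)$, for $m\in c$, form a stationary distribution of $T$. It is positive on all states of these cells, so all these states are recurrent. By admissibility, the least priority of each of their recurrent classes is even. Mapping $m\in c$ to $(I_c,\mathrm{pos}(m))$ therefore sends their transitions to a recurrent set of edges.

The sequence of cells almost surely ends in a bottom component of $P$. Hence every state has a path to a cell of such a component. The family of all the $I_c$ is thus viable, and it contains $\operatorname{supp}p_0$.

Conversely, suppose that $\operatorname{supp}p_0\in\mathcal W^*$. We build a certified strategy with states $(I,u)$ and one cell for each $I\in\mathcal W^*$.

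From a recurrent $I$, allow only the edges of $D^*$. From any other $I$, allow all edges to those $J\in\mathcal W^*$ whose positions all have predecessors in $I$. Let $P(I,\cdot)$ be uniform on the sets reached by allowed edges. For such a set $J$ and $v\in J$, let $G_{I,J}(v,\cdot)$ be uniform on the $u$ for which $(I,u)\to(J,v)$ is allowed. We look for distributions $y_I$, with support exactly $I$, such that
$$y_I=\sum_JP(I,J)\,y_J\,G_{I,J}.\tag{6}$$

The recurrent safe sets split into closed irreducible components of $P$. Take one, with stationary distribution $\lambda$. On its vertices, consider the Markov chain that moves from $(J,v)$ to $(I,u)$ with probability
$$\frac{\lambda(I)P(I,J)}{\lambda(J)}\,G_{I,J}(v,u).$$
Its transitions are the reversed edges of $D^*$ in this component, so each lies on a cycle. It therefore has a stationary distribution $x$ of full support. The marginal of $x$ on safe sets is stationary for the time reversal of $P$, so it equals $\lambda$. Then $y_I=x(I,\cdot)/\lambda(I)$ satisfies (6).

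For a nonrecurrent $I$, run $P$ from $I_0=I$ until the first recurrent set $I_k$. By viability, this happens almost surely. Let $y_I$ be the expectation of $y_{I_k}G_{I_{k-1},I_k}\cdots G_{I_0,I_1}$. It satisfies (6), and its support is $I$ by viability.

Finally, put
$$T\big((I,u),(J,v)\big)=P(I,J)\,y_J(v)\,G_{I,J}(v,u)\,/\,y_I(u).$$
This matrix is stochastic by (6), and it satisfies (2). Almost surely, a run ends in a strongly connected component of $D^*$ and visits all its vertices infinitely often. By condition 2, the least priority there is even, so the strategy is admissible. By Lemma 2, every belief gives $V\setminus S$ a probability of at least $\min_Iy_I(V\setminus S)/\kappa>0$. ∎

To compute $D^*$, start with all edges. Repeatedly delete any edge that violates condition 2, and all edges between any pair of safe sets that violates condition 1. No edge of a recurrent set is ever deleted. Condition 2 is tested by computing, for each even priority $e$, the strongly connected components on the vertices of priority at least $e$.

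The family $\mathcal W^*$ is computed in the same way, by deleting safe sets that violate viability. Both computations are polynomial in the size of a graph with at most $|V|2^{|V|}$ vertices. This proves the upper bounds of Theorem 7.

### 4.2 Matching lower bound

We use the encoding of configurations by information sets from [15]. Robert can no longer make the universal choices of the machine, so we force Gerald to give both of them positive probability.

Let $\mathcal M$ be an alternating Turing machine that uses $n\ge2$ cells and halts on all branches. Each nonterminal configuration has a left and a right transition. Deciding whether $\mathcal M$ accepts the empty input is EXPTIME-hard, with $n$ given in unary [6].

The game has an initial position and a sink, both nonsecret and each with its own observation. Every other position has two parts.

- The hidden part consists of a cell index $k$, a symbol $b$ and a direction $e\in\{\mathsf L,\mathsf R\}$.
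- The visible part consists of a head position $i$, a state $q$, an announced scanned symbol $a$, the previous direction, and a phase $j$.

During a *stage*, the phase runs through $1,\ldots,n,\mathsf L,\mathsf R$ and nothing else changes. Such a position is nonsecret exactly when $q$ is not rejecting and one of the following holds:

- $j\in\{1,\ldots,n\}$, $k=j$, and either $k\ne i$ or $b=a$;
- $j\in\{\mathsf L,\mathsf R\}$, and either $q$ is not universal or $e=j$.

In the first move, Gerald picks $k$ and $e$. The other data describe the initial configuration.

After a stage with $q$ terminal, the play enters the sink. After any other stage, the transition for $(q,a)$ in direction $e$ is applied. It updates $i$ and $q$, and overwrites $b$ if the head was on cell $k$. The direction $e$ becomes visible, and Gerald picks a new $e$ and a new $a$. A transition that would leave the tape leads to the sink.

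Suppose that $\mathcal M$ accepts. Gerald picks $k$ uniformly and always announces the true scanned symbol. He follows an accepting strategy in existential states and tosses a fair coin in universal ones. The observations are independent of $k$, so the leak is at most $1-1/n$.

Conversely, suppose that some strategy has leak below 1. Consider a history at the start of a stage, and let $C$ be the configuration reached by the directions it has revealed. By induction on stages, $i$ and $q$ are those of $C$, and every possible position carries the content of its cell $k$ in $C$. Phase $i$ then forces $a$ to be the scanned symbol, which maintains the induction.

The state $q$ is not rejecting. If it is universal, phases $\mathsf L$ and $\mathsf R$ force both directions to have positive probability, so both successors of $C$ occur. If it is existential, at least one successor occurs. Since all branches halt, $\mathcal M$ accepts. This completes the proof of Theorem 7. ∎

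## 5 Exact thresholds and blindfold games

A probabilistic automaton with rational probabilities can be given by a map $\delta:Q\times\Sigma\times\mathbb Z_N\to Q$, an initial state $q_0$ and a set of accepting states. The last argument of $\delta$ is drawn uniformly at each step. The *value* of the automaton is the supremum of the acceptance probabilities of finite words. We use three known facts.

- It is undecidable whether some word is accepted with probability greater than $1/2$ [17, 12].
- It is undecidable whether the value is 1 [12].
- No algorithm approximates the value within $1/4$ [13].

**Remark 1.** Take the passive game with positions $(q,a)$, where the letter $a$ is visible and the accepting states are secret. Let Gerald draw letters uniformly and follow the automaton. The leak of this memoryless strategy is the value of the automaton. So the leak of a given strategy cannot be approximated. This is the obstacle behind [19], and it shows that Theorems 1 and 7 fail if chance moves are allowed throughout the play.

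**Theorem 9.** *It is undecidable whether a passive game without task has value at most $1/2$.*

**Proof.** Given an automaton, put $W=Q\times\Sigma\times\mathbb Z_N$. Apart from a nonsecret initial position, every position hides a sign $\pm$ and an element $w\in W$. In the first move, Gerald picks a sign and some $(q_0,a,r)$.

A stage is a fixed sequence of visible *tests*, during which the hidden data do not change. A test is a pair $(C,C')$ of subsets of $W$. In this test, the nonsecret positions are those with sign $+$ and $w\in C$, and those with sign $-$ and $w\notin C'$. The tests are:

1. $(\emptyset,\emptyset)$ and $(W,W)$;
2. $(\{w\},\{w'\})$ for all $w,w'$ with the same state, including $w=w'$;
3. $(W\setminus W_f,W_f)$, where $W_f$ consists of the elements whose state is accepting.

After a stage with $w=(q,a,r)$, the letter $a$ is revealed. The sign is kept, and Gerald picks a new element whose state is $\delta(q,a,r)$.

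Suppose that a strategy has leak at most $1/2$. During a stage, let $\pi^\pm(w)$ be the posterior probability of $(\pm,w)$. The first two tests give $\pi^+(W)=\pi^-(W)=1/2$. A test $(C,C')$ then says that $\pi^+(C)\ge\pi^-(C')$.

The second group of tests forces $\pi^+=\pi^-$, and makes $(a,r)$ uniform given the state. By induction, every word is revealed with positive probability, and the posterior law of the state is the one given by the automaton. The last test then says that every word is accepted with probability at most $1/2$.

Conversely, if every word is accepted with probability at most $1/2$, uniform choices pass all the tests. Since the value is attained, the theorem follows. ∎

For the original opacity condition, blindfold games can be solved in polynomial space [15]. With a Bayesian observer they become as hard as probabilistic automata.

**Theorem 10.** *For blindfold games, the uniform-opacity problem is undecidable, and no algorithm approximates the value within $1/4$.*

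**Proof.** We use the classical jointly controlled lottery [2]. The positions are a nonsecret $v_0$ and the pairs $(q,x)\in Q\times\mathbb Z_N$. A pair is secret when $q$ is accepting. Robert's actions are the pairs $(a,r)\in\Sigma\times\mathbb Z_N$. From $v_0$, Gerald moves to any $(q_0,x)$. From $(q,x)$, on action $(a,r)$, he moves to any $(\delta(q,a,x+r),x')$.

If Gerald always draws the second component uniformly, the leak equals the value of the automaton.

Now fix any strategy of Gerald and any word. After an arbitrary first action, play the letters of this word with independent uniform numbers $r$. The sums $x+r$ are independent and uniform. So the probability of ending in $S$, averaged over these action sequences, is the acceptance probability of the word. Some sequence achieves at least this average. As the game is blindfold, that probability is Robert's belief in $S$.

The game and the automaton therefore have the same value. ∎

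## 6 Related work

Observers who know the strategy appear in the supervisory control of opacity [11], in the strictly uniform strategies of [16], and under the name *informed semantics* in [14]. These works concern what the observer considers possible. Example 1 shows that this gives no bound below 1 on his confidence.

The closest work is on probabilistic opacity. Saboori and Hadjicostis [19] bound the observer's posterior in a fixed probabilistic system and prove that verification is undecidable. Bérard, Chatterjee and Sznajder [3], and Bérard, Haddad and Lefaucheux [4], optimise the probability of certain disclosure in Markov decision processes. Wu and Lin [21] enforce bounds on beliefs through finite abstractions. These models allow chance moves, which Remark 1 obliges us to exclude. In exchange, we obtain algorithms that are complete with respect to all history-dependent randomised strategies. We know of no earlier result of this kind for infinite-horizon bounds on posteriors.

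With a single observation, a passive game becomes a safety problem for one sequence of distributions, of the kind studied in [1]. With several observations, the constraint must survive conditioning on every history, however unlikely.

Theorem 3 is close in spirit to the near-optimality of finite memory for long-run average objectives in partially observable Markov decision processes [8]. There the payoff is an expectation, and the value is not computable. Here the requirement holds on every history, and finite horizons supply the bounds from the other side.

Several of our ingredients are classical. Equation (2) is the intertwining condition of Rogers and Pitman [18]. The tail argument of Lemma 4 adapts results of Blackwell [5] and Cohn [9]. The deletion procedures of Section 4.1 follow the pattern of end-component algorithms [10] and of almost-sure analysis under imperfect information [7].

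## 7 Discussion on complexity

In a passive game, the opacity-guarantee problem of [15] asks for an infinite path in a power-set graph, so it is in PSPACE. The uniform-opacity problem is EXPTIME-complete although Robert has no choices. Alternation appears because a play that hides the secret must itself have positive probability, and so must be protected in turn.

The games of Section 4.2 have value 1 or value at most $1-1/n$. The leak-approximation problem is therefore EXPTIME-hard, even when $1/\varepsilon$ is an integer written in unary. We have no upper bound on its complexity, because the proof of Theorem 3 does not bound the length of the blocks.

With a parity task, Theorem 3 still lets us enumerate upper bounds that converge to the value, since admissibility of a certified strategy depends only on the graph of its chain. Finite horizons no longer give matching lower bounds, because the task can be postponed beyond any horizon. This is why Theorem 1 is stated without task.

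## 8 Conclusion and perspectives

In passive games, finite certified strategies come arbitrarily close to the optimal leak against a Bayesian observer. As a result, the value is computable in the absence of a task, and uniform opacity is EXPTIME-complete even with a parity task. Exact thresholds are undecidable, and the value cannot be approximated once Robert may choose actions.

Three questions remain open. The first is how much memory a given precision requires. The second is whether the value is computable in the presence of a parity task. The third concerns the Bayesian counterpart of the opacity-violate problem of [15], in which Robert commits to a deterministic strategy before Gerald chooses his. The lottery used in Theorem 10 is not available in that setting.

## References

[1] S. Akshay, B. Genest, N. Vyas. Distribution-based objectives for Markov decision processes. LICS, 2018.

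[2] R. J. Aumann, M. Maschler. *Repeated Games with Incomplete Information*. MIT Press, 1995.

[3] B. Bérard, K. Chatterjee, N. Sznajder. Probabilistic opacity for Markov decision processes. *Information Processing Letters* 115, 2015.

[4] B. Bérard, S. Haddad, E. Lefaucheux. Probabilistic disclosure: maximisation vs. minimisation. FSTTCS, 2017.

[5] D. Blackwell. Finite non-homogeneous chains. *Annals of Mathematics* 46, 1945.

[6] A. K. Chandra, D. Kozen, L. J. Stockmeyer. Alternation. *Journal of the ACM* 28, 1981.

[7] K. Chatterjee, L. Doyen, T. A. Henzinger, J.-F. Raskin. Algorithms for omega-regular games with imperfect information. CSL, 2006.

[8] K. Chatterjee, R. Saona, B. Ziliotto. Finite-memory strategies in POMDPs with long-run average objectives. *Mathematics of Operations Research* 47, 2022.

[9] H. Cohn. On the tail σ-algebra of the finite inhomogeneous Markov chains. *Annals of Mathematical Statistics* 41, 1970.

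[10] L. de Alfaro. *Formal Verification of Probabilistic Systems*. PhD thesis, Stanford University, 1997.

[11] J. Dubreil, P. Darondeau, H. Marchand. Supervisory control for opacity. *IEEE Transactions on Automatic Control* 55, 2010.

[12] H. Gimbert, Y. Oualhadj. Probabilistic automata on finite words: decidable and undecidable problems. ICALP, 2010.

[13] O. Madani, S. Hanks, A. Condon. On the undecidability of probabilistic planning and related stochastic optimization problems. *Artificial Intelligence* 147, 2003.

[14] B. Maubert, A. Murano. Reasoning about knowledge and strategies under hierarchical information. KR, 2018. arXiv:1806.00028.

[15] B. Maubert, S. Pinchinat, L. Bozzelli. Opacity issues in games with imperfect information. GandALF, EPTCS 54, 2011. arXiv:1106.1233.

[16] B. Maubert, S. Pinchinat, L. Bozzelli. The complexity of synthesizing uniform strategies. arXiv:1303.0798, 2013.

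[17] A. Paz. *Introduction to Probabilistic Automata*. Academic Press, 1971.

[18] L. C. G. Rogers, J. W. Pitman. Markov functions. *Annals of Probability* 9, 1981.

[19] A. Saboori, C. N. Hadjicostis. Current-state opacity formulations in probabilistic finite automata. *IEEE Transactions on Automatic Control* 59, 2014.

[20] A. Tarski. *A Decision Method for Elementary Algebra and Geometry*. University of California Press, 1951.

[21] B. Wu, H. Lin. Privacy verification and enforcement via belief abstraction. *IEEE Control Systems Letters* 2, 2018.
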